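# Exact Noise and Isometry Thresholds for Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much noise the Orthogonal Least Squares (OLS) algorithm tolerates, in the worst case under the restricted isometry property (RIP), when it recovers the support $T$ of a $K$-sparse signal $x$ from $y=\Phi x+e$ with $\|e\|_2\le\eta$. For matrices with unit columns we find the threshold for every $K\ge2$ and every value $\delta$ of the restricted isometry constant $\delta_{K+1}$. For $K\ge5$ and the usual residual stopping rule, recovery is guaranteed if and only if $\delta<1/\sqrt K$ and
$$\min_{i\in T}|x_i|>\eta\,\max\Big\{\frac{2}{\sqrt{1-\delta^2}},\ \frac{\sqrt{1+1/K-2\delta/\sqrt K}}{1-\sqrt K\delta}\Big\}.$$
We also find the exact threshold for matrices with arbitrary column norms. In that case the sharp isometry condition is $\sqrt{(1+\delta)/(1-\delta)}<1+1/\sqrt{K-1}$. Both results yield recovery conditions for almost sparse signals when $y$ and $\Phi$ are both perturbed.

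## 1 Introduction

In compressive sensing one observes
$$y=\Phi x+e,\qquad \|e\|_2\le\eta, \tag{1.1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known and $x\ne0$ is $K$-sparse, that is, it has at most $K$ nonzero entries. The main difficulty is to find the support $T$ of $x$. Whether this is possible depends on $\Phi$ and on the size of $x_{\min}=\min_{i\in T}|x_i|$ relative to $\eta$.

The matrix may also be known only approximately. With $\widehat\Phi=\Phi+E$, two models of *general perturbations* are studied in [4, 5]:
$$\widehat y=\Phi x+e,\quad\text{and recovery uses }\widehat\Phi; \tag{1.2}$$
$$\widehat y=\widehat\Phi x+e,\quad\text{and recovery uses }\Phi. \tag{1.3}$$

This paper concerns the OLS algorithm [3], given in Table 1. Here $P_S^\perp$ is the projection onto the orthogonal complement of the columns indexed by $S$.

**Table 1: The OLS Algorithm**

| | |
|---|---|
| Input | $\Phi$, $y$ |
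| Initialize | $k=0$, $T^0=\varnothing$, $r^0=y$ |
| Repeat until stopped | increase $k$ by one; choose $i\notin T^{k-1}$ minimizing $\lVert P^\perp_{T^{k-1}\cup\{i\}}y\rVert_2$; set $T^k=T^{k-1}\cup\{i\}$ and $r^k=P^\perp_{T^k}y$ |
| Output | $T^k$ and the least squares solution supported on $T^k$ |

**Definition 1.1** ([1]) The restricted isometry constant (RIC) $\delta_K$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2$ for all $K$-sparse $z$.

For Orthogonal Matching Pursuit (OMP), the condition $\delta_{K+1}<1/\sqrt{K+1}$ is sharp for noiseless recovery in $K$ iterations [8], and a noisy version appears in [11]. For noiseless OLS, Wen, Wang and Zhang [10] proved that the same condition suffices when $\Phi$ has unit columns. For general matrices they obtained $\delta_{K+1}<1/(2\sqrt{K+1}+1)$. Kim, Wang and Shim [6] then found the sharp noiseless condition for unit columns. It is $\delta_{K+1}<C_K$, where
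$$C_2=\tfrac23,\qquad C_3=\tfrac47,\qquad C_K=1/\sqrt K\quad(K\ge4).$$

In the noisy case with unit columns, Geng, Chen and Ge [5, Theorem 3.1] proved that OLS with the stopping rule $\|r^k\|_2\le\eta$ recovers $T$ if
$$\delta_{K+1}<\frac1{\sqrt{K+1}}\quad\text{and}\quad x_{\min}>\frac{2\eta}{\sqrt{1-\delta_{K+1}}\,(1-\sqrt{K+1}\,\delta_{K+1})}. \tag{1.4}$$
The later paper [7] gives sufficient conditions for noisy measurements under $\delta_{K+1}<C_K$, and for matrices without unit columns.

Our aim is to replace such sufficient conditions by necessary and sufficient ones. For $a>b^2$ and $\tau>0$, let
$$F(a,b,\tau)=\frac{a-\tau b}{\sqrt{a-2\tau b+\tau^2}}.$$
Fix $0\le\delta<1$. Put $\rho_1=\sqrt{(1-\delta)/2}$ and, for $L\ge2$,
$$\rho_L=\min_{0\le t\le1}\sqrt L\,F(1-\delta+\delta t^2,\ \delta t,\ \sqrt L). \tag{1.5}$$
We shall see that
$$\rho_L=\frac{1-\sqrt L\,\delta}{\sqrt{1+1/L-2\delta/\sqrt L}}\qquad(L\ge5). \tag{1.6}$$
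For $L\ge1$, put
$$\sigma_L=\min_{|a-1|\le\delta}\sqrt L\,F\big(a,b_*(a),\tau_L(a)\big), \tag{1.7}$$
where
$$b_*(a)=\sqrt{a-\frac{1-\delta^2}{2-a}},\qquad \tau_L(a)=\sqrt{a+(L-1)(1+\delta)}.$$

Our contributions are the following. Here $K\ge2$, and "guaranteed" means for all matrices of the stated class with $\delta_{K+1}\le\delta$, all $K$-sparse signals with the given $x_{\min}$, all admissible noise vectors and all ways of breaking ties.

(i) For unit columns, OLS with the stopping rule $\|r^k\|_2\le\eta$ is guaranteed to recover $T$ if and only if
$$\delta<C_K\quad\text{and}\quad\eta<\min\{\tfrac12\sqrt{1-\delta^2},\ \rho_K\}\,x_{\min}.$$

(ii) For arbitrary columns, the necessary and sufficient condition is
$$\delta<D_K:=\frac{2\sqrt{K-1}+1}{2K-1+2\sqrt{K-1}}\quad\text{and}\quad\eta<\min\{\tfrac12\sqrt{1-\delta},\ \sigma_K\}\,x_{\min}.$$

(iii) When OLS is run for exactly $|T|$ iterations, the exact constants are $\min\{\rho_1,\rho_K\}$ and $\min\{\sigma_1,\sigma_K\}$. For (1.2) and (1.3), this enlarges the perturbation level allowed in [5] by a factor of at least $\sqrt{K+1}$.

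The constant $C_K$ is due to [6, 7]. To our knowledge the exact noise thresholds are new, and $D_K$ is new even without noise. We have not compared constants with [7] term by term. However, Theorem 3.5 shows that no valid condition on $K$, $\delta_{K+1}$ and $x_{\min}/\eta$ can be weaker than ours.

## 2 Notation and Preliminaries

We write $\Phi_i$ for the $i$-th column of $\Phi$, and $\Phi_S$, $x_S$ for restrictions to an index set $S$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Throughout, $K\ge2$, $n\ge K+1$, $\delta_{K+1}\le\delta<1$, and
$$\lambda=1-\delta,\qquad\Lambda=1+\delta.$$
Columns have unit norm only where we say so. We need four known facts.

**Lemma 2.1** ([10, Lemma 2]) *If $S$ and $U$ are disjoint and $|S|+|U|\le K+1$, then $\lambda\|z\|^2\le\|P_S^\perp\Phi_Uz\|^2\le\Lambda\|z\|^2$ for all $z$.*

**Lemma 2.2** ([10, Lemma 3]) *If $\Phi$ has unit columns, $|S|\le K$ and $i\notin S$, then $\|P_S^\perp\Phi_i\|^2\ge1-\delta^2$.*

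**Lemma 2.3** (see [5, Lemma 2.6]) *If $T^k=S$ and $k<K$, then OLS next chooses an index $i\notin S$ that maximizes the score $|\langle P_S^\perp\Phi_i,r^k\rangle|/\|P_S^\perp\Phi_i\|$.*

This holds for any column norms, because adding $i$ lowers $\|r^k\|^2$ by the square of its score.

Let $\|M\|^{(K)}$ denote the largest spectral norm of a $K$-column submatrix of $M$.

**Lemma 2.4** ([9, Proposition 3.5]) *For every matrix $M$ and vector $z$, $\|Mz\|\le\|M\|^{(K)}(\|z\|+\|z\|_1/\sqrt K)$.*

The next two lemmas reduce one iteration of OLS to a problem in a plane. Let $S$, $R$, $\{j\}$ be disjoint, with $L=|R|\ge1$ and $|S|+L\le K$. Let $u\in\mathbb R^R$ be a unit vector. Define
$$d_i=\|P_S^\perp\Phi_i\|,\quad p=P_S^\perp\Phi_Ru,\quad q=\frac{P_S^\perp\Phi_j}{d_j},\quad a=\|p\|^2,\quad b=|\langle p,q\rangle|. \tag{2.1}$$
By Lemma 2.1, $\lambda\le a\le\Lambda$, and $p,q$ are linearly independent. Hence $a>b^2$.

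**Lemma 2.5** *With this notation, the following hold.*

(a) *$b\le b_*(a)\le\delta\sqrt a$ and $\sum_{i\in R}d_i^2\le\tau_L(a)^2$.*

(b) *If $\Phi$ has unit columns, then $b^2\le\delta(a-\lambda)$.*

(c) *If $\Phi$ has unit columns and $L=1$, then $F(a,b,\sqrt a)\ge\rho_1$.*

**Proof** (a) Let $N$ be the Gram matrix of $p$ and $d_jq$. By Lemma 2.1 its eigenvalues lie in $[\lambda,\Lambda]$. On that interval $s+\lambda\Lambda/s\le2$, so $N+\lambda\Lambda N^{-1}\preceq2I$. The first diagonal entry gives
$$a+\frac{\lambda\Lambda}{a-b^2}\le2,$$
which says $b\le b_*(a)$. Since $1/(2-a)\ge a$, we also have $b_*(a)^2\le a(1-\lambda\Lambda)=\delta^2a$.

The sum $\sum_{i\in R}d_i^2$ is the trace of $\Phi_R'P_S^\perp\Phi_R$. Computing this trace in an orthonormal basis containing $u$ bounds it by $a+(L-1)\Lambda$.

(b) Since $d_j\le1$, Lemma 2.1 gives $\|p-sq\|^2\ge\lambda(1+s^2)$ for all real $s$. Thus $\delta s^2-2\langle p,q\rangle s+a-\lambda\ge0$ for all $s$, and (b) follows.

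(c) Directly from the definition of $F$,
$$F(a,b,\sqrt a)=\sqrt{\frac{a-b\sqrt a}{2}}=\sqrt{\frac{a-b^2}{2(1+b/\sqrt a)}}. \tag{2.2}$$
If $R=\{i\}$, then $a-b^2=\|P^\perp_{S\cup\{j\}}\Phi_i\|^2\ge1-\delta^2$ by Lemma 2.2. Also $b/\sqrt a\le\delta$ by (a). This proves (c). ∎

We shall use two identities, the second for $a>\tau b$:
$$\frac{\partial F}{\partial b}=-\frac{\tau^2(\tau-b)}{(a-2\tau b+\tau^2)^{3/2}},\qquad \frac{a}{F^2}=1+\frac{\tau^2(a-b^2)}{(a-\tau b)^2}. \tag{2.3}$$
In particular, if $\tau^2\ge a$, then $F$ is decreasing in $b$ on $(-\sqrt a,\sqrt a)$.

**Lemma 2.6** *In (1.1), suppose that $T^k=S\subsetneq T$ and $j\notin T$. Use (2.1) with $R=T\setminus S$ and $u=x_R/\|x_R\|$. Let $\tau>0$ satisfy $\tau^2\ge\sum_{i\in R}d_i^2$. If OLS selects $j$ in iteration $k+1$, then*
$$\|e\|\ge\|x_R\|\,F(a,b,\tau).$$

**Proof** The residual is $r=\|x_R\|p+P_S^\perp e$. Replacing $q$ by $-q$ if necessary, assume $\mu=\langle q,r\rangle\ge0$. By Lemma 2.3, $|\langle P_S^\perp\Phi_i,r\rangle|\le\mu d_i$ for $i\in R$. Hence
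$$\langle p,r\rangle\le\mu\sum_{i\in R}|u_i|d_i\le\tau\mu.$$
Thus $v=p-\tau q$ satisfies $\langle v,r\rangle\le0$, and therefore
$$\|e\|\ge\|x_R\|\frac{\langle v,p\rangle}{\|v\|}=\|x_R\|\,F(a,\langle p,q\rangle,\tau).$$
Since $\sqrt a\le\sum_{i\in R}|u_i|d_i\le\tau$ and $\langle p,q\rangle\le b$, monotonicity in $b$ finishes the proof. ∎

The last lemma shows that only the first and the last iteration can be critical.

**Lemma 2.7** *Let $\Delta_K=1-\delta-2(K-1)(1-\sqrt{1-\delta^2})$.*

(a) *For $L\ge2$, $\rho_L$ has the sign of $C_L-\delta$. If $\delta<C_L$, then $\rho_L\ge(1-\delta/C_L)/\sqrt{1+1/L}$. Moreover, (1.6) holds.*

(b) *$\sigma_1\ge\sqrt\lambda/2$, and $\sigma_K$ has the sign of $D_K-\delta$. If $\delta<D_K$, then $\sigma_K\ge\Delta_K/(2\sqrt\Lambda)>0$.*

(c) *Let $1\le L\le K$. If $\delta<C_K$, then $\rho_L\ge\min\{\rho_1,\rho_K\}$. If $\delta<D_K$, then $\sigma_L\ge\min\{\sigma_1,\sigma_K\}$.*

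**Proof** (a) With $w=\sqrt L-t\in[\sqrt L-1,\sqrt L]$, the function minimized in (1.5) is
$$f_L(w)=\sqrt L\;\frac{\lambda-\delta w(\sqrt L-w)}{\sqrt{\lambda(L+1)+\delta w^2}}.$$
The maximum of $w(\sqrt L-w)$ is $L/4$ for $L\le4$ and $\sqrt L-1$ for $L\ge4$. So the numerator of the fraction has minimum $1-\delta/C_L$. The denominator is at most $\sqrt{L+1}$. This gives the first two assertions.

The derivative $f_L'(w)$ is a positive multiple of
$$\delta\Big[\delta w^3+\lambda\big((2L+1)w-(L+1)\sqrt L\big)\Big]. \tag{2.4}$$
If $L\ge5$ and $w\ge\sqrt L-1$, then $(2L+1)w-(L+1)\sqrt L\ge L(\sqrt L-2)-1>0$. The minimum is then attained at $t=1$, which gives (1.6).

(b) Let $b=b_*(a)$ and $\omega=a-b^2=\lambda\Lambda/(2-a)\ge\lambda$. The bound on $\sigma_1$ follows from (2.2). With $\tau=\tau_K(a)$,
$$a^2-\tau^2b^2=a\omega\Big[1-(K-1)\Lambda\Big(\frac{2-a}{\lambda\Lambda}-\frac1a\Big)\Big]\ge\frac{a\omega\Delta_K}{\lambda}. \tag{2.5}$$
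Here we used $a/(\lambda\Lambda)+1/a\ge2/\sqrt{\lambda\Lambda}$, so equality holds at $a=\sqrt{\lambda\Lambda}$. Hence $\sigma_K$ has the sign of
$$\Delta_K=\lambda-(K-1)(\sqrt\Lambda-\sqrt\lambda)^2.$$
This is the sign of $1+1/\sqrt{K-1}-\sqrt{\Lambda/\lambda}$, and so of $D_K-\delta$.

Now let $\Delta_K>0$, so that $z=\tau b\in[0,a)$. Since $\tau^2\ge a$,
$$\big(4a^2-(a+z)^2\big)\tau^2\ge(a-z)(3a+z)a\ge(a-z)(a+z)^2\ge(a-2z)(a+z)^2.$$
That is, $(a+z)\sqrt{a-2z+\tau^2}\le2a\tau$. With (2.5) this gives
$$F(a,b,\tau)\ge\frac{a^2-z^2}{2a\tau}\ge\frac{\Delta_K}{2\tau}.$$
It remains to note that $\tau\le\sqrt{K\Lambda}$.

(c) Fix $b\ge0$, $a>b^2$, $\nu\ge0$ and $c>0$. We claim that
$$\{\tau>0:\ \sqrt{\tau^2+\nu}\,F(a,b,\tau)\ge c\}\quad\text{is an interval.} \tag{2.6}$$
By (2.3), this set consists of the $\tau>0$ with $\tau b<a$ and
$$\frac{1-a\nu/c^2}{\tau^2}+\frac{a-b^2}{(a-\tau b)^2}\le\frac a{c^2}.$$
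The left side is convex in $\tau$ if $a\nu\le c^2$, and increasing otherwise. This proves (2.6).

Suppose $\delta<D_K$. For each $a\in[\lambda,\Lambda]$, apply (2.6) with $b=b_*(a)$, $\nu=\Lambda-a$ and $c=\sqrt\Lambda\min\{\sigma_1,\sigma_K\}$. Since $\tau_L(a)^2+\nu=L\Lambda$, the interval contains $\tau_1(a)$ and $\tau_K(a)$, and hence $\tau_L(a)$. This proves the assertion on $\sigma_L$.

Suppose $\delta<C_K$. Then $\rho_2,\dots,\rho_K>0$. Applying (2.6) with $\nu=0$, for each $t$ in (1.5), gives
$$\rho_L\ge\min\{\rho_2,\rho_K\}\qquad(2\le L\le K). \tag{2.7}$$
It remains to prove $\rho_2\ge\min\{\rho_1,\rho_K\}$ when $K\ge3$. By (2.4), $f_2$ has a minimizer with $w\le3\sqrt2/5$, and so with $w^2<3/4$. Therefore
$$\rho_2\ge\frac{\sqrt2\,(2-3\delta)}{\sqrt{3(4-3\delta)}},\qquad\text{while}\qquad\rho_3\le f_3(1)=\frac{3(1-\sqrt3\,\delta)}{\sqrt{3(4-3\delta)}}.$$
If $\delta\le0.18$, the first bound gives
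$$\rho_2^2-\rho_1^2\ge\frac{4-27\delta(1-\delta)}{6(4-3\delta)}>0.$$
If $\delta>0.18$, then
$$\sqrt2(2-3\delta)-3(1-\sqrt3\delta)>1.46\sqrt2+0.54\sqrt3-3>2.06474+0.93530-3>0.$$
In this case $\rho_2>\rho_3$, and (2.7) with $L=3$ forces $\rho_2>\rho_K$. ∎

**Remark 2.8** The matrix inequality in Lemma 2.5(a) is the classical step in the proof of Kantorovich's inequality. Its consequence $b\le\delta\sqrt a$ is the angle bound of Chang and Wu [2]. The test vectors in Lemma 2.5(b) appear, for one value of $s$, in [6]. Bounding the largest correct correlation by pairing the residual with the signal is standard [8, 10, 11].

Two further points make the analysis exact. The noise is tested against the single vector $p-\tau q$, instead of being bounded separately in each score. Also, the normalizing factors $d_i$ of OLS are controlled together, through a trace.

## 3 Main Results

We begin with unit columns.

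**Theorem 3.1** *In (1.1), let $\Phi$ have unit columns and $\delta_{K+1}\le\delta<C_K$.*

(a) *If $\eta<\min\{\rho_1,\rho_K\}\,x_{\min}$, then the first $|T|$ iterations of OLS select $T$.*

(b) *If $\eta<\min\{\frac12\sqrt{1-\delta^2},\rho_K\}\,x_{\min}$, then OLS with the stopping rule $\|r^k\|\le\eta$ stops after exactly $|T|$ iterations and returns $T$.*

**Proof** (a) Suppose that OLS has selected $S\subsetneq T$ and next selects $j\notin T$. Use the notation of Lemma 2.6, with $L=|R|$. Take $\tau=\sqrt a$ if $L=1$, and $\tau=\sqrt L$ if $L\ge2$. Both choices are admissible in that lemma. We claim that
$$\sqrt L\,F(a,b,\tau)\ge\rho_L. \tag{3.1}$$
For $L=1$ this is Lemma 2.5(c). Let $L\ge2$.

If $a\le1$, write $a=\lambda+\delta t^2$ with $t\in[0,1]$. Lemma 2.5(b) gives $b\le\delta t$. Hence $F(a,b,\tau)\ge F(a,\delta t,\tau)$, and (3.1) follows from (1.5).

If $a>1$, Lemma 2.5(a) gives $F(a,b,\tau)\ge F(a,\delta\sqrt a,\tau)$. The last quantity is positive, because $\delta<C_K\le1/\sqrt L$. By (2.3),
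$$F(a,\delta\sqrt a,\sqrt L)^{-2}=\frac1a\Big(1+\frac{L(1-\delta^2)}{(\sqrt a-\sqrt L\delta)^2}\Big),$$
which decreases for $a\ge1$. So $F(a,b,\tau)\ge F(1,\delta,\sqrt L)$, and (3.1) follows by taking $t=1$ in (1.5).

Since $\|x_R\|\ge\sqrt L\,x_{\min}$, Lemma 2.6, (3.1) and Lemma 2.7(c) give
$$\eta\ge\rho_L\,x_{\min}\ge\min\{\rho_1,\rho_K\}\,x_{\min}.$$
This contradicts the hypothesis.

(b) Since $\frac12\sqrt{1-\delta^2}\le\rho_1$, part (a) applies. Let $k<|T|$, $S=T^k$ and $R=T\setminus S$. Then
$$\|P_S^\perp\Phi_Rx_R\|\ge\sqrt{1-\delta^2}\,x_{\min}.$$
For $|R|=1$ this follows from Lemma 2.2. For $|R|\ge2$ it follows from Lemma 2.1 and $2\lambda\ge1-\delta^2$. Hence $\|r^k\|\ge\sqrt{1-\delta^2}\,x_{\min}-\eta>\eta$. Finally, $\|r^{|T|}\|=\|P_T^\perp e\|\le\eta$. ∎

**Remark 3.2** By Lemma 2.7(a), the hypothesis of (b) holds whenever
$$x_{\min}>\eta\max\Big\{\frac2{\sqrt{1-\delta^2}},\ \frac{\sqrt{1+1/K}}{1-\delta/C_K}\Big\}.$$
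For $0<\delta<1/\sqrt{K+1}$, even this simplified bound is strictly smaller than the one in (1.4).

We now remove the assumption on the column norms.

**Theorem 3.3** *In (1.1), let $\Phi$ be any matrix with $\delta_{K+1}\le\delta<D_K$.*

(a) *If $\eta<\min\{\sigma_1,\sigma_K\}\,x_{\min}$, then the first $|T|$ iterations of OLS select $T$.*

(b) *If $\eta<\min\{\frac12\sqrt{1-\delta},\sigma_K\}\,x_{\min}$, then OLS with the stopping rule $\|r^k\|\le\eta$ stops after exactly $|T|$ iterations and returns $T$.*

*Both hypotheses hold if*
$$x_{\min}>\frac{2\sqrt{1+\delta}\;\eta}{1-\delta-2(K-1)(1-\sqrt{1-\delta^2})}.$$

**Proof** (a) Suppose that OLS selects $j\notin T$ after $S\subsetneq T$. By Lemma 2.5(a), we may take $\tau=\tau_L(a)$ in Lemma 2.6, and
$$F(a,b,\tau)\ge F(a,b_*(a),\tau)\ge\sigma_L/\sqrt L.$$
Lemma 2.7 now gives $\eta\ge\sigma_Lx_{\min}\ge\min\{\sigma_1,\sigma_K\}x_{\min}$, a contradiction.

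(b) Part (a) applies because $\sigma_1\ge\sqrt\lambda/2$. For $k<|T|$, Lemma 2.1 gives $\|r^k\|\ge\sqrt\lambda\,x_{\min}-\eta>\eta$. As before, $\|r^{|T|}\|\le\eta$.

The last assertion follows from Lemma 2.7(b) and $\Delta_K/\sqrt\Lambda\le\sqrt\lambda$. ∎

**Remark 3.4** Put $s=\sqrt{K-1}$. The inequality $D_K<1/\sqrt{K+1}$ is equivalent to $4s^3-s^2-4s-1>0$, which holds for $K\ge3$. By the next theorem, (1.4) is therefore not sufficient without unit columns when $K\ge3$. For these $K$, OLS needs a strictly smaller RIC on general matrices than OMP does [8].

None of the constants in the hypotheses (a) and (b) above can be improved.

**Theorem 3.5** *Let $K\ge2$ and $0\le\delta<1$.*

(a) *Take any one of the four assertions 3.1(a), 3.1(b), 3.3(a), 3.3(b), with $\delta$ in its range. Let $c$ be the minimum appearing in its hypothesis. For every $\eta\ge c$, its conclusion fails for some matrix of the relevant class with $\delta_{K+1}=\delta$, some $x$ with $|T|=K$ and $x_{\min}=1$, and some $e$ with $\|e\|\le\eta$.*

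(b) *If $\delta\ge D_K$, there are a matrix with $\delta_{K+1}=\delta$ and a signal with $|T|=K$ for which OLS, with $e=0$, first selects an index outside $T$. If $\delta\ge C_K$, the matrix can be taken with unit columns.*

*When the inequality on $\eta$ in (a), or on $\delta$ in (b), is strict, failure occurs however ties are broken. At equality it occurs for some way of breaking ties. If $\delta>0$, one may take $m<n$.*

**Proof** *Step 1: the matrices.* Let $L\in\{1,K\}$ and $u=(1,\dots,1)'/\sqrt L\in\mathbb R^L$. Consider
$$G=\begin{pmatrix}a\,uu'+s(I-uu')&bd\,u\\ bd\,u'&d^2\end{pmatrix},\qquad N=\begin{pmatrix}a&bd\\ bd&d^2\end{pmatrix},$$
and put $\tau=\sqrt{a+(L-1)s}$. The parameter $s$ plays no role when $L=1$. The eigenvalues of $G$ are those of $N$, together with $s$ repeated $L-1$ times. Its first $L$ diagonal entries equal $\tau^2/L$.

For unit columns, let $t$ attain the minimum in (1.5) if $L=K$, and let $t=1$ if $L=1$. Take
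$$a=\lambda+\delta t^2,\qquad b=\delta t,\qquad d=1,\qquad s=1+\frac{\delta(1-t^2)}{K-1}.$$
Then $\tau^2=L$ and $s\in[1,\Lambda]$. The eigenvalues of $N$ are $\lambda$ and $1+\delta t^2$.

For arbitrary columns, let $a$ attain the minimum in (1.7). Take
$$b=b_*(a),\qquad d=\sqrt{2-a},\qquad s=\Lambda.$$
Then $\tau=\tau_L(a)$. The matrix $N$ has trace $2$ and determinant $\lambda\Lambda$, so its eigenvalues are $\lambda$ and $\Lambda$.

In both cases the spectrum of $G$ lies in $[\lambda,\Lambda]$. The number $g=\sqrt L\,F(a,b,\tau)$ equals $\rho_L$ in the first case and $\sigma_L$ in the second.

*Step 2: a wrong selection.* Let $B=G^{1/2}$ and $x=(1,\dots,1,0)'$. For $\theta\ge0$, set
$$p=Bx/\sqrt L,\qquad q=B_{L+1}/d,\qquad v=p-\tau q,\qquad y=Bx-\theta v/\|v\|.$$
The noise has norm $\theta$. We have $\|p\|^2=a$, $\|q\|=1$ and $\langle p,q\rangle=b$. For $i\le L$, we have $\langle B_i,p\rangle=a/\sqrt L$ and $\langle B_i,q\rangle=b/\sqrt L$.

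Since $y$ lies in the span of $p$ and $q$, every correct index has score $|\langle p,y\rangle|/\tau$. The wrong index $L+1$ has score $|\langle q,y\rangle|$. Moreover,
$$\langle p,y\rangle-\tau\langle q,y\rangle=\langle v,y\rangle=(g-\theta)\|v\|.$$

Suppose $g\ge0$ and $\theta=g$. Then $y\perp v$, so $\sqrt L\langle p,y\rangle=\|y\|^2$. This is positive, since $p$ and $v$ are linearly independent. Thus all scores are equal and positive, and OLS may select $L+1$. For $\theta$ slightly larger than $g$, we have
$$0<\langle p,y\rangle<\tau\langle q,y\rangle,$$
and OLS must select $L+1$. If $g<0$, the same strict inequalities hold at $\theta=0$.

With $L=K$, this proves (a) when $c=\rho_K$ or $c=\sigma_K$. By Lemma 2.7 it also proves (b).

With $L=1$, use the block diagonal matrix $I_{K-1}\oplus B$, and give the first $K-1$ coordinates of the signal a large value $M$. OLS selects these coordinates first. Its $K$-th iteration is then the one just analyzed. This covers $c=\rho_1$ and $c=\sigma_1$.

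*Step 3: early stopping.* Let
$$H=\begin{pmatrix}1&\delta\\0&\sqrt{1-\delta^2}\end{pmatrix}.$$
It has unit columns, and $H'H$ has eigenvalues $\lambda$ and $\Lambda$. For unit columns, take $\Phi=I_{K-2}\oplus H$ and $h=\sqrt{1-\delta^2}$. For arbitrary columns, take $\Phi=\operatorname{diag}(1,\dots,1,h)\in\mathbb R^{K\times K}$ with $h=\sqrt\lambda$. Let $x=(M,\dots,M,1)'$ and $e=(0,\dots,0,-h/2)'$.

As long as the last column is unselected, its score is at most $\delta M+1$. Every other unselected column then has score at least $M$. For large $M$, therefore, $T^{K-1}=\{1,\dots,K-1\}$ and $\|r^{K-1}\|=h/2=\|e\|$. So OLS stops too early whenever $\eta\ge h/2$. This covers the remaining values of $c$.

*Step 4: the size and RIC of the matrix.* Take the direct sum of each example with one more copy of $H$, and extend $x$ and $e$ by zeros. The new columns have score zero, and now $\delta_{K+1}=\delta$ exactly.

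If $\delta>0$, add also an $\ell\times(\ell+1)$ block whose columns are the unit vertices of a regular simplex centred at the origin, with $\ell\ge K/\delta$. Any $K+1$ of these columns have Gram eigenvalues $1+1/\ell$ and $1-K/\ell$. The RIC is therefore unchanged, and $m<n$. ∎

**Remark 3.6** The unit-column part of Theorem 3.5(b) is due to [6]. The examples there are the matrices of Step 1 with $t=\min\{1,\sqrt K/2\}$.

Finally, we treat general perturbations. Let $x\ne0$ be arbitrary. Let $T$ be the support of a best $K$-term approximation of $x$, and keep $x_{\min}=\min_{i\in T}|x_i|$. Following [4, 5], put
$$\beta=\frac{\|x_{T^c}\|}{\|x_T\|},\qquad\gamma=\frac{\|x_{T^c}\|_1}{\sqrt K\|x_T\|}.$$
Assume that $\|E\|^{(K)}\le\epsilon\|\Phi\|^{(K)}$ with $\epsilon<1$, and that $\|e\|\le\epsilon_e\|\widehat y-e\|$. In model (1.2), let $A=\widehat\Phi$ and $\epsilon'=\epsilon/(1-\epsilon)$. In model (1.3), let $A=\Phi$ and $\epsilon'=\epsilon$.

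**Corollary 3.7** *Suppose that $A$ has $\delta_{K+1}\le\delta$, and let*
$$\epsilon_0=\sqrt{1+\delta}\,\big[(1+\epsilon_e)(1+\epsilon')(1+\beta+\gamma)-1\big]\|x_T\|.$$
*OLS applied to $A$ and $\widehat y$ selects $T$ in its first $|T|$ iterations in each of the following cases.*

(a) *$A$ has unit columns, $\delta<C_K$ and $\epsilon_0<\min\{\rho_1,\rho_K\}x_{\min}$. These two inequalities hold if*
$$\sqrt2\,\epsilon_0/x_{\min}<1-\delta/C_K. \tag{3.2}$$

(b) *$\delta<D_K$ and $\epsilon_0<\min\{\sigma_1,\sigma_K\}x_{\min}$.*

**Proof** We use the reduction of [4, 5]. Write $\widehat y=A_Tx_T+z+e$, where $z=A_{T^c}x_{T^c}\mp Ex$, with the minus sign in (1.2).

In both models $\|E\|^{(K)}\le\epsilon'\sqrt\Lambda$. In (1.2) this follows from $\|\Phi\|^{(K)}\le\|A\|^{(K)}+\|E\|^{(K)}$. Put $\kappa=(1+\epsilon')(1+\beta+\gamma)$. Lemma 2.4 gives $\|z\|\le\sqrt\Lambda(\kappa-1)\|x_T\|$. Hence
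$$\|e\|\le\epsilon_e\|A_Tx_T+z\|\le\epsilon_e\kappa\sqrt\Lambda\|x_T\|,$$
and so $\|z+e\|\le\epsilon_0$. Now apply Theorem 3.1(a) or Theorem 3.3(a).

For (3.2), note that $\min\{\rho_1,\rho_K\}\ge(1-\delta/C_K)/\sqrt2$, by Lemma 2.7(a) and $\sqrt{1-\delta}\ge1-\delta/C_K$. ∎

**Remark 3.8** Theorems 3.3 and 3.7 of [5] use the same $\epsilon_0$, with the larger factor $1.31$ in place of $\sqrt{1+\delta}$. They require unit columns, $\delta<1/\sqrt{K+1}$ and
$$\frac{\sqrt2\,\epsilon_0}{x_{\min}}<\frac{(1-\sqrt{K+1}\,\delta)^2}{\sqrt{K+1}}.$$
The right side of (3.2) is larger by a factor of at least $\sqrt{K+1}$.

## 4 Numerical Comparisons

The following values are computed from the formulas above and rounded.

**Table 2: Upper bounds on $\delta_{K+1}$**

| $K$ | 2 | 3 | 5 | 10 | 26 |
|---|---|---|---|---|---|
| Unit columns, [5, 10] | 0.577 | 0.500 | 0.408 | 0.302 | 0.192 |
| Unit columns, sharp $C_K$ [6] | 0.667 | 0.571 | 0.447 | 0.316 | 0.196 |
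| Arbitrary columns, [10] | 0.224 | 0.200 | 0.170 | 0.131 | 0.088 |
| Arbitrary columns, sharp $D_K$ | 0.600 | 0.489 | 0.385 | 0.280 | 0.180 |

**Table 3: The value that $x_{\min}/\eta$ must exceed, for $K=9$ and unit columns**

| $\delta$ | 0.10 | 0.20 | 0.30 | 0.32 |
|---|---|---|---|---|
| Condition (1.4) | 3.08 | 6.08 | 46.58 | not applicable |
| Exact threshold, Theorem 3.1(b) | 2.01 | 2.47 | 9.55 | 23.69 |

At $\delta=0.10$ the exact threshold is set by early stopping. In the other three columns it is set by the first selection.
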